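# Scanning a Correlated Haystack as if It Were Independent: A Correlation Inequality Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph scan for group differences in covariance trajectories whitens each block of features separately, so every local statistic is chi-squared under the null. The joint law of these statistics still depends on the correlations, which the existing theory sets to zero. We ask when a critical value computed under independence remains valid. We prove that it does, for every covariance matrix, dimension and level, whenever the regions form a totally balanced family. Examples include the balls of any tree, intervals, and the clusters of a hierarchy. This extends Šidák's inequality, and the Gaussian correlation inequality for chi-squared statistics, from disjoint to overlapping blocks. Some structure is needed: among triangle-free graphs, only forests have the property for every choice of monitored entries. For an arbitrary family of $M$ regions, the calibration is asymptotically valid once all regions are much larger than $\log^4M$, while its Type 1 error can tend to one for regions of size $o(\log^3M)$.

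## 1. Introduction

Scan statistics find a localized signal by testing many overlapping regions against a common critical value. Mehta et al. (2017) use them to find features whose covariance evolves differently in two groups. For each ball in a feature graph, they compute a Wald statistic from the corresponding block of slope differences, standardize it, and subtract a correction for its size.

*Whitening One Block at a Time.* The null analysis of Mehta et al. writes each Wald statistic as a sum of independent $\chi^2_1$ variables, one per edge. For correlated features this description is correct for a single block, but it is generally wrong for two blocks together, because they are whitened by different matrices. Correlated features are also the reason for building the graph. This raises a basic question: *is independence the least favorable null for the scan?* If so, one table of critical values serves every covariance matrix.

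*Disjoint and Overlapping Regions.* For regions consisting of single coordinates, the answer is yes (Šidák, 1967; Khatri, 1967), even for elliptical laws (Das Gupta et al., 1972). For disjoint blocks, it follows from the Gaussian correlation inequality (Hargé, 1999; Royen, 2014). Jin et al. (2026) recently used that inequality to calibrate high-dimensional tests under arbitrary covariance.

For overlapping blocks, the correlation inequality only bounds the acceptance probability by a product of marginals. That bound discards the overlap, which is what keeps the critical value of a multiscale scan bounded. Gaussian approximation of quadratic forms (Koike, 2019) retains the overlap but needs large regions. To our knowledge, no exact comparison that retains the overlap was known, even for intervals.

We give **(i)** such a comparison for all totally balanced families, **(ii)** an obstruction that singles out forests among triangle-free graphs, and **(iii)** bounds on how large regions must be for the comparison to hold approximately on any graph.

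Section 2 describes the dependence between local statistics. Section 3 contains the main inequality, and Section 4 treats general graphs. The longer proofs are in the Appendix.

## 2. Characterizing Dependence Between Local Statistics

### 2.1 Block Statistics as Projections

Let $X\in\mathbb R^p$ be the vector of estimated slope differences. Under the null, $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Let $\mathcal R$ be a finite family of regions $R\subseteq[p]=\{1,\dots,p\}$. We treat the principal blocks $\Sigma_R$ as known. The local statistics and the size-corrected scan over nonempty regions are

$$
Q_R=X_R^\top\Sigma_R^{-1}X_R,\qquad L_R=\frac{Q_R-|R|}{\sqrt{|R|}},\qquad T^*=\max_{R\in\mathcal R}\Big(L_R-2\sqrt{\log(p/|R|)}\Big).
$$

Throughout, $q_\alpha$ is the upper $\alpha$-quantile of $T^*$ when $\Sigma=I$. For any size correction, the acceptance probability has the form

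$$
\mathcal A_\Sigma(c)=\mathbb P_\Sigma\big(Q_R\le c_R\text{ for all }R\in\mathcal R\big).
$$

**Definition 1.** Independence is *least favorable* for $\mathcal R$ if $\mathcal A_\Sigma(c)\ge\mathcal A_I(c)$ for every positive definite $\Sigma$ and all thresholds $c_R\in[0,\infty]$.

Write $X_i=\langle u_i,g\rangle$, where $g\sim N(0,I)$ and $u_1,\dots,u_p$ is a basis with Gram matrix $\Sigma$. Let $P_R$ be the orthogonal projection onto the span of $\{u_i:i\in R\}$. Then

$$
Q_R=|P_Rg|^2 .
$$

The acceptance region is therefore an intersection of round cylinders. Definition 1 asks whether its Gaussian measure is smallest for an orthogonal basis.

### 2.2 Transported Slopes of Covariance Trajectories

In the application, the features are the vertices of a graph $G$. The coordinates of $X$ are indexed by a set $\mathcal E$ of *monitored entries* $\{v,w\}$ of the covariance matrix, with $v=w$ allowed. A ball $B$ of $G$ defines the region $\mathcal E(B)$ of entries with both ends in $B$. We call these regions the *ball family* of $(G,\mathcal E)$. Taking $\mathcal E$ to be the edge set gives the ball subgraphs of Mehta et al., and taking all entries gives full covariance blocks.

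Their manifold statistic uses parallel transport to the identity, $\Gamma_{b\to I}V=b^{-1/2}Vb^{-1/2}$. Suppose the groups share a base point $b$, and their slope difference $V$ is standard Gaussian for the affine-invariant metric at $b$. This means $V=b^{1/2}Wb^{1/2}$, where $W$ is a standard Gaussian symmetric matrix for the trace inner product. Up to scale, this is the limiting fluctuation of a Gaussian sample covariance.

**Proposition 2.** *If all entries of $V$ are monitored, then $\|\Gamma_{b_B\to I}V_B\|_I^2=Q_{\mathcal E(B)}$ for every vertex set $B$.*

*Proof.* Let $J$ select the rows in $B$. The matrix $O=b_B^{-1/2}Jb^{1/2}$ has orthonormal rows, so $\Gamma_{b_B\to I}V_B=OWO^\top$ is a standard Gaussian symmetric matrix. It is also an invertible linear function of $V_B$. The squared norm of any such whitening is the Wald statistic. ∎

In this model $\operatorname{Cov}(V_{ij},V_{kl})=(b_{ik}b_{jl}+b_{il}b_{jk})/2$, so the entries of $V$ are independent only when $b$ is diagonal.

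## 3. Exact Calibration for Overlapping Regions

### 3.1 Totally Balanced Families

**Definition 3.** A family $\mathcal R$ is *totally balanced* if every nonempty $S\subseteq[p]$ contains a *nest point*: an element $i$ for which the sets $R\cap S$, over all $R\in\mathcal R$ containing $i$, form a chain under inclusion.

This is a standard notion in combinatorics (Brouwer and Kolen, 1980; Anstee and Farber, 1984). It is preserved by adding the region $[p]$ and by restricting all regions to a subset of the coordinates.

Any family of intervals is totally balanced, since the leftmost element of $S$ is a nest point. So are the clusters of a hierarchy, and the closed neighborhoods of a strongly chordal graph (Farber, 1983). The next fact is classical for vertex sets (Giles, 1978), and we prove the version for entries in the Appendix.

**Proposition 4.** *If $G$ is a forest, its ball family is totally balanced for every set of monitored entries.*

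No condition on degrees or growth is needed. In particular, stars are allowed, although the Avocado assumption of Mehta et al. excludes them.

### 3.2 A Comparison Inequality

The key step is that making a nest point independent of the other coordinates can only lower the acceptance probability.

**Lemma 5 (Decoupling).** *Let $H_1\subseteq\dots\subseteq H_n=H$ be subspaces of a Euclidean space $H$, and let $a\in H$. Let $P_j(t)$ be the orthogonal projection of $H\oplus\mathbb R$ onto $H_j+\mathbb R\,(ta,1)$. For a closed convex set $K=-K\subseteq H$ and real numbers $c_1,\dots,c_n$, put*

$$
v(t)=\operatorname{vol}\big\{x=(\xi,\zeta):\ \xi\in K,\ |P_j(t)x|^2\le c_j\text{ for all }j\big\}.
$$

*Then $v(1)\ge v(0)$.*

The proof integrates out $\zeta$ and differentiates in $t$. The derivative turns out to be a combination, with nonpositive coefficients, of second derivatives of explicit even log-concave functions. Identifying such a derivative through Laplace transforms is an idea of Royen (2014). Obtaining its sign from the maximum of an even convolution goes back to Anderson (1955) and Fefferman et al. (1972). The new ingredients are the identities (4) and (5) in the Appendix, which handle a whole chain of moving cylinders at once.

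Removing nest points one at a time gives our main result.

**Theorem 6.** *Let $\mathcal R$ be totally balanced. For every basis $u_1,\dots,u_p$ of $\mathbb R^p$ and all nonincreasing functions $f_R:[0,\infty)\to[0,\infty)$,*

$$
\int_{\mathbb R^p}\prod_{R\in\mathcal R}f_R\big(|P_Rx|^2\big)\,dx\ \ge\ \int_{\mathbb R^p}\prod_{R\in\mathcal R}f_R\Big(\sum_{i\in R}x_i^2\Big)\,dx. \tag{1}
$$

*In particular, independence is least favorable for $\mathcal R$.*

**Corollary 7.** *Let $\mathcal R$ be totally balanced and $X\sim N(\mu,\Sigma)$. Flag each region with $L_R-2\sqrt{\log(p/|R|)}>q_\alpha$. For all $\mu$ and $\Sigma$, the probability of flagging some region with $\mu_R=0$ is at most $\alpha$.*

*Proof.* On these regions, $X$ and $X-\mu$ give the same statistics. Apply Theorem 6 to $X-\mu$. ∎

This is strong control of the family-wise error rate. The critical value cannot be lowered, since the bound is attained at $\mu=0$, $\Sigma=I$.

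Theorem 6 also gives bounds for other families, after coordinates are duplicated.

**Corollary 8.** *Let $\mathcal R$ be arbitrary. Suppose $\pi:[\tilde p]\to[p]$ maps a set $\tilde R$ bijectively onto each $R\in\mathcal R$, and the family $\{\tilde R\}$ is totally balanced. Then, for every $\Sigma$ and independent standard normal variables $g_i$,*

$$
\mathcal A_\Sigma(c)\ge\mathbb P\Big(\sum_{i\in\tilde R}g_i^2\le c_R\text{ for all }R\Big).
$$

*Proof.* Apply Theorem 6 to $\tilde X_i=X_{\pi(i)}+\epsilon g_i$, with $g$ independent of $X$. As $\epsilon\to0$, the statistic of $\tilde R$ converges almost surely to $Q_R$. The acceptance set is closed, so the lower bound passes to the limit. ∎

For example, arcs of at most $m$ coordinates on a ring of length $p$ can be calibrated on a path of length $p+m-1$.

*Remarks.* Disjoint sets $\tilde R$ recover the product bound $\prod_R\mathbb P(\chi^2_{|R|}\le c_R)$. The gain over that bound can be large. Take a path with $p$ edges and scan the balls with at least $\log^3p$ edges. Then $q_\alpha=O(1)$ (Mehta et al., 2017), and Theorem 6 guarantees acceptance with probability at least $1-\alpha$. The product bound tends to zero, because order $p^2$ balls contain half the edges, and each exceeds its threshold with probability bounded away from zero.

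In regression, $|P_Rg|^2$ is the sum of squares that the predictors in $R$ explain in pure noise. Theorem 6 therefore also shows that, over a totally balanced family of submodels, an orthogonal design gives the stochastically largest penalized fit.

*Summary.* On trees, intervals and hierarchies, calibration under independence is valid for every covariance matrix and every size correction, with no lower bound on region size.

## 4. Calibration on General Graphs

### 4.1 An Obstruction

The smallest family that is not totally balanced consists of the three pairs in $\{1,2,3\}$. The comparison fails for it. The mechanism is van Handel's observation that correlation can lower the expected smallest modulus of three standard Gaussians (see Litvak and Tikhomirov, 2018).

**Proposition 9.** *Let $\mathcal R$ be the three pairs, and let $\Sigma_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. Then*

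$$
\lim_{\rho\uparrow1}\mathbb E_{\Sigma_\rho}\max_RQ_R=2+\frac{3\sqrt3}{2\pi}\ >\ 2+\frac{6-2\sqrt3}{\pi}=\mathbb E_I\max_RQ_R .
$$

*Consequently, independence is not least favorable for $\mathcal R$.*

This covariance occurs in the model of Section 2.2. It suffices to monitor three diagonal entries when $b_{ii}=1$ and $b_{ij}=\sqrt\rho$.

**Corollary 10.** *Let $G$ be triangle-free. Independence is least favorable for the ball family of $(G,\mathcal E)$ for every $\mathcal E$ if and only if $G$ is a forest.*

*Proof.* Sufficiency follows from Proposition 4 and Theorem 6. For necessity, label a shortest cycle $0,\dots,n-1$, where $n\ge4$. Distances along this cycle agree with distances in $G$, so every arc with an odd number of vertices is the trace of a ball.

Monitor the diagonal entries at $0$, $1$ and $3$. The arcs $(0,1,2)$ and $(1,2,3)$ cut out two of the pairs. The third is cut out by whichever of $(3,\dots,n-1,0)$ and $(2,\dots,n-1,0)$ has an odd number of vertices. Give all other regions infinite thresholds and apply Proposition 9. ∎

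### 4.2 Large Regions

The two means in Proposition 9 are close, about $2.827$ and $2.807$. The difference can nevertheless accumulate and destroy the level of a large scan.

**Theorem 11.**

*(a) There is a universal constant $C$ with the following property. If $\mathcal R$ has at most $M$ regions, where $M\ge3$, and each has size at least $k$, then for all $\Sigma$ and $c$,*

$$
\mathcal A_\Sigma(c)\ge\mathcal A_I(c)-C\Big(\frac{\log^4M}{k}\Big)^{1/6}.
$$

*(b) Let $N\to\infty$, and let $k=k_N$ be integers with $3N\le k=o(N^3)$. There are families of $M$ regions of size $k$, with $\log M\asymp\log p\asymp N$, and matrices $\Sigma$ of bounded condition number, such that $\mathbb P_\Sigma(T^*>q_\alpha)\to1$ for every fixed $\alpha\in(0,1)$.*

Part (a) combines Slepian's inequality with a Gaussian approximation in the style of Koike (2019). Sharper approximations are known for sums of independent vectors (Chernozhukov et al., 2026), but our statistics are not in that form when the projections do not commute.

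Part (b) shows that the size condition $k\gg\log^2p$ of Mehta et al. does not by itself protect the level. It does so when combined with their covering bound. To state that bound, put

$$
d(R,S)=1-\frac{|R\cap S|}{\sqrt{|R||S|}},
$$

and let $N(A,\epsilon)$ be the least number of regions needed to approximate, within $\epsilon$, every region with $A/2<|R|\le A$. They derive from the Avocado assumption a bound of the form

$$
N(A,\epsilon)\le C_0\,(p/A)\,\epsilon^{-s}\qquad(A\le p,\ 0<\epsilon\le1). \tag{2}
$$

**Corollary 12.** *Let $p\to\infty$. Suppose that $[p]\in\mathcal R$, $|\mathcal R|\le(p+1)^2$, $\min_R|R|\gg\log^2p$, and (2) holds with fixed $C_0$ and $s$. Then $\sup_\Sigma\mathbb P_\Sigma(T^*>q_\alpha)\to\alpha$ for every fixed $\alpha\in(0,1/2)$.*

The first two conditions hold for the ball subgraphs of any connected graph with $p$ edges.

### 4.3 Workflow for Choosing a Critical Value

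If the family is totally balanced, simulate $T^*$ from independent coordinates and use its quantile. Otherwise, Corollary 8 gives a conservative critical value with an exact guarantee. For large regions, or on graphs satisfying (2), Theorem 11(a) and Corollary 12 justify the unmodified quantile asymptotically.

## 5. Conclusions

Whether a scan can be calibrated under independence depends on how its regions overlap. Total balancedness gives an exact guarantee, while three regions arranged in a triangle can defeat it. We have not characterized all families with the guarantee, and Theorem 11 leaves a gap between $\log^3M$ and $\log^4M$. Our results concern Gaussian estimates with known blocks $\Sigma_R$, and do not account for the error in estimating those blocks.

## Appendix A. Technical Proofs

### A.1 Proof of Proposition 4

Let $S$ be a nonempty set of entries, and let $U$ be the set of their endpoints. Choose a component of $G$ that meets $U$. View it as a rooted metric tree, with an infinite ray attached above the root. Let $v$ be a deepest vertex of $U$ in this component. For each point $y$ on the upward ray from $v$, put

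$$
U_y=\{w\in U:\operatorname{dist}(y,w)\le\operatorname{dist}(y,v)\}.
$$

By the triangle inequality, these sets increase as $y$ moves up.

Suppose $v\in B(x,r)$. Moving up from the lowest common ancestor of $x$ and $v$, we reach a point $y$ with $\operatorname{dist}(x,y)+\operatorname{dist}(y,v)=r$. If $w\in U$ is a descendant of $y$, then $\operatorname{dist}(y,w)\le\operatorname{dist}(y,v)$, so $w$ belongs to both $U_y$ and $B(x,r)$. For any other $w\in U$, we have $\operatorname{dist}(x,w)=\operatorname{dist}(x,y)+\operatorname{dist}(y,w)$. Hence $B(x,r)\cap U=U_y$.

The balls containing $v$ therefore have nested traces on $U$. Any entry of $S$ with endpoint $v$ is a nest point. ∎

### A.2 Proof of Lemma 5

Let $a_j$ be the component of $a$ orthogonal to $H_j$, and set $\beta_j(t)=t^2/(1+t^2|a_j|^2)$. Note that $\beta_j'\ge0$ on $[0,1]$. The range of $P_j(t)$ is the orthogonal sum of $H_j$ and $\mathbb R(ta_j,1)$. Thus, for $\omega\in H$,

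$$
|P_j(t)\omega|^2=|P_j(0)\omega|^2+\beta_j(t)\langle a_j,\omega\rangle^2. \tag{3}
$$

The vector $q(t,x)=(|P_j(t)x|^2)_{j\le n}$ lies in the cone $\mathcal C=\{0\le q_1\le\dots\le q_n\}$, and its last coordinate is $|x|^2$. For a Borel function $F$ on $\mathcal C$ with $\|F\|:=\sup_q e^{q_n}|F(q)|<\infty$, define

$$
\mathsf M_tF(\xi)=\int_{\mathbb R}F\big(q(t,(\xi,\zeta))\big)\,d\zeta,\qquad
\mathsf J_jF(q)=\int_0^\infty F\big(q+s(e_j+\dots+e_n)\big)\,ds .
$$

Put $\mathsf D_j=\mathsf J_{j+1}-\mathsf J_j$ for $j<n$. We have $\|\mathsf J_jF\|\le\|F\|$ and $|\mathsf M_tF(\xi)|\le\sqrt\pi\,\|F\|e^{-|\xi|^2}$.

**Step 1: an evolution identity.** We claim that, for every Schwartz function $\psi$ on $H$,

$$
\int_H\psi\,(\mathsf M_1F-\mathsf M_0F)\,d\xi=-\frac14\sum_{j<n}\int_0^1\beta_j'(t)\int_H(\partial_{a_j}^2\psi)\,\mathsf M_t\mathsf D_jF\,d\xi\,dt \tag{4}
$$

when $F$ is the indicator of $\{q_j\le c_j\text{ for all }j\}$.

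We first prove (4) for $F(q)=e^{-\langle\lambda,q\rangle}$, with all $\lambda_j>0$ and $\lambda_n>1$. Put $\Lambda_j=\lambda_j+\dots+\lambda_n$ and $\tau_j=\Lambda_{j+1}^{-1}-\Lambda_j^{-1}$. Then $\mathsf D_jF=\tau_jF$. Also, $F(q(t,x))=e^{-\langle\Omega_tx,x\rangle}$, where

$$
\Omega_t=\sum_{j\le n}\lambda_jP_j(t)=\sum_{j\le n}\Lambda_j\big(P_j(t)-P_{j-1}(t)\big),\qquad P_0(t)=0 .
$$

The differences are mutually orthogonal projections whose ranks do not depend on $t$. So $\det\Omega_t$ is constant, and

$$
\Omega_t^{-1}=\Lambda_n^{-1}I-\sum_{j<n}\tau_jP_j(t).
$$

The Fourier transform of $\mathsf M_tF$ at $\omega\in H$ is therefore $\exp(-\langle\Omega_t^{-1}\omega,\omega\rangle/4)$ times a constant independent of $t$. By (3), its logarithmic derivative in $t$ is $\frac14\sum_{j<n}\tau_j\beta_j'(t)\langle a_j,\omega\rangle^2$. Inverting the transform gives

$$
\partial_t\mathsf M_tF=-\frac14\sum_{j<n}\beta_j'(t)\,\partial_{a_j}^2\mathsf M_t\mathsf D_jF .
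$$

Integration by parts proves (4) for these exponentials.

Both sides of (4) are linear in $F$ and continuous for $\|\cdot\|$. By the Stone–Weierstrass theorem, the functions $e^{-\langle\mu,q\rangle}$ with $\mu\in(0,\infty)^n$ span a dense subspace of $C_0(\mathcal C)$. Applying this to $e^{q_n}F$ extends (4) to all continuous, compactly supported $F$. Our indicator is a decreasing limit of such functions, so dominated convergence proves the claim.

**Step 2: log-concavity.** From now on, $F$ is this indicator. With $m_j=\min_{i\ge j}(c_i-q_i)$, the definition gives

$$
\mathsf J_jF(q)=\mathbf 1\{q_i\le c_i\text{ for }i<j\}\,(m_j)_+ .
$$

If $q_j>c_j$, both $\mathsf J_jF$ and $\mathsf J_{j+1}F$ vanish. If $y=c_j-q_j\ge0$, then $m_j=\min(y,m_{j+1})$, and so $(m_{j+1})_+-(m_j)_+=(m_{j+1}-y)_+$. Hence

$$
\mathsf D_jF(q)=\mathbf 1\{q_i\le c_i\text{ for }i\le j\}\ \Big(\min_{i>j}\big[c_i-c_j-(q_i-q_j)\big]\Big)_+ . \tag{5}
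$$

Now substitute $q=q(t,x)$. Because the subspaces are nested,

$$
q_i-q_j=\big|(P_i(t)-P_j(t))x\big|^2\qquad(i>j),
$$

which is convex in $x$. Thus (5) is the indicator of a symmetric convex set times the positive part of an even concave function. It is even and log-concave in $x$. Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973). Therefore $\Psi=\mathsf M_t\mathsf D_jF$ is even, log-concave and integrable.

**Step 3: the sign.** The constraint $|x|^2\le c_n$ lets us assume that $K$ is compact. Let $\psi$ be the convolution of $\mathbf 1_K$ with the $N(0,\epsilon I)$ density. Then $\psi$ is an even log-concave Schwartz function. The function $\psi*\Psi$ is smooth, even and log-concave, so it is largest at the origin. It follows that

$$
\int_H(\partial_{a_j}^2\psi)\,\Psi\,d\xi=\partial_{a_j}^2(\psi*\Psi)(0)\le0 .
$$

The right side of (4) is thus nonnegative. As $\epsilon\to0$, we have $\psi\to\mathbf 1_K$ in $L^1$, and the left side tends to $v(1)-v(0)$. ∎

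### A.3 Proof of Theorem 6

We allow repeated and empty regions, with $P_\emptyset=0$. We first show that, if $[p]\in\mathcal R$ and the $c_R$ are real,

$$
\operatorname{vol}\{x:|P_Rx|^2\le c_R\ \forall R\}\ \ge\ \operatorname{vol}\Big\{x:\sum_{i\in R}x_i^2\le c_R\ \forall R\Big\}. \tag{6}
$$

We use induction on $p$. For $p=1$ the two sets coincide.

For $p>1$, relabel so that $p$ is a nest point of $[p]$. The regions containing $p$ form a chain $R_1\subseteq\dots\subseteq R_n=[p]$. Let $H_j$ be the span of $\{u_i:i\in R_j\setminus\{p\}\}$, and let $H=H_n$. Identify $\mathbb R^p$ isometrically with $H\oplus\mathbb R$, and rescale $u_p$ so that $u_p=(a,1)$. Then $P_{R_j}=P_j(1)$ in the notation of Lemma 5.

The regions that omit $p$ constrain only $\xi\in H$. Together they define a closed symmetric convex set $K$. Moreover,

$$
|P_j(0)x|^2=|P_{R_j\setminus\{p\}}\xi|^2+\zeta^2 .
$$

By Lemma 5, the left side of (6) is at least

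$$
\int_{\mathbb R}\operatorname{vol}_H\big\{\xi:\ |P_{R\setminus\{p\}}\xi|^2\le c_R-\zeta^2\mathbf 1\{p\in R\}\ \ \forall R\big\}\,d\zeta .
$$

The family $\{R\setminus\{p\}\}$ is totally balanced and contains $[p-1]$. Applying the induction hypothesis for each $\zeta$ proves (6).

Monotone convergence extends (6) to infinite thresholds and to any mixture of strict and weak constraints. Setting $c_{[p]}=\infty$ removes the requirement that $[p]\in\mathcal R$.

Now write $f_R(q)=\int_0^\infty\mathbf 1\{f_R(q)>s\}\,ds$. Each level set is an initial interval of $[0,\infty)$, so Tonelli's theorem gives (1). For the last assertion, take $f_R=\mathbf 1_{[0,c_R]}$ and add a copy of $[p]$ with the function $(2\pi)^{-p/2}e^{-q/2}$. ∎

### A.4 Proof of Proposition 9

Let $n_1,n_2,n_3$ be the basis dual to $u_1,u_2,u_3$, normalized to unit length, and put $Y_i=\langle n_i,g\rangle$. The pair omitting $i$ has statistic $|g|^2-Y_i^2$. Therefore

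$$
\mathbb E\max_RQ_R=3-\mathbb E\min_iY_i^2 .
$$

The correlations of the $Y_i$ are those of $\Sigma^{-1}$. For $\Sigma_\rho$ they equal $-\rho/(1+\rho)$, which tends to $-1/2$. In the limit, the $Y_i$ are the projections of a planar standard Gaussian on three directions $120^\circ$ apart. Polar coordinates give

$$
\lim_{\rho\uparrow1}\mathbb E\min_iY_i^2=2\cdot\frac6\pi\int_0^{\pi/6}\sin^2\theta\,d\theta=1-\frac{3\sqrt3}{2\pi}.
$$

For $\Sigma=I$, the $Y_i$ are independent. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $m=2,3$, integration by parts gives

$$
E_m:=\mathbb E\max_{i\le m}Y_i^2=1+4m(m-1)\int_0^\infty x\,\phi(x)^2\,(2\Phi(x)-1)^{m-2}\,dx .
$$

Thus $E_2=1+2/\pi$. A second integration by parts gives $E_3=1+24\int_0^\infty\phi^3=1+2\sqrt3/\pi$. By inclusion–exclusion,

$$
\mathbb E\min_iY_i^2=3-3E_2+E_3=1-\frac{6-2\sqrt3}{\pi}.
$$

The strict inequality in the proposition reduces to $7\sqrt3>12$. A larger mean rules out stochastic domination, so for $\rho$ near one the comparison fails at some common threshold. ∎

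### A.5 Proof of Theorem 11

Below, $C$ denotes a constant that may change between occurrences. For a symmetric matrix $D$ and $x>0$, we use the tail bound

$$
\mathbb P\big(g^\top Dg-\operatorname{tr}D>2\|D\|_F\sqrt x+2\|D\|_{\rm op}\,x\big)\le e^{-x}. \tag{7}
$$

This is due to Laurent and Massart (2000); see Mehta et al. (2017, Appendix A) for eigenvalues of both signs.

Put $\bar P_R=P_R/\sqrt{|R|}$, so that $L_R=g^\top\bar P_Rg-\operatorname{tr}\bar P_R$. Both $P_R$ and $P_S$ dominate $P_{R\cap S}$, so $\operatorname{tr}P_RP_S\ge|R\cap S|$, with equality when $\Sigma=I$. If all regions have size at least $k$, it follows that

$$
\|\bar P_R\|_F=1,\qquad \|\bar P_R-\bar P_S\|_F^2\le2d(R,S),\qquad \|\bar P_R\|_{\rm op},\ \|\bar P_R-\bar P_S\|_{\rm op}\le k^{-1/2}. \tag{8}
$$

**Part (a).** Let $\ell=\log M$ and $\kappa=(\ell^4/k)^{1/6}$. We may assume that $\kappa\le1$ and that the thresholds are finite. Let $Z$ be a centered Gaussian vector, independent of $g$, with covariances $2\operatorname{tr}\bar P_R\bar P_S$. Its variances equal $2$, and each covariance is smallest when $\Sigma=I$. By Slepian's inequality (Slepian, 1962), $\mathbb P(Z\le y)$ is smallest when $\Sigma=I$. It therefore suffices to prove, for every $\Sigma$, that

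$$
\sup_y\big|\mathbb P(L\le y)-\mathbb P(Z\le y)\big|\le C\kappa. \tag{9}
$$

Gaussian integration by parts shows that both $Y=L$ and $Y=Z$ satisfy

$$
\mathbb E[Y_Rf(Y)]=\sum_S\mathbb E\big[2\langle v_R,v_S\rangle\,\partial_Sf(Y)\big]
$$

for smooth bounded $f$ with bounded gradient. Here $v_R=\bar P_Rg$ for $L$, and $v_R=\bar P_R$, with the Frobenius inner product, for $Z$.

Let $\eta$ be the maximum of $\big||Dg|-\|D\|_F\big|$ over the matrices $D=\bar P_R$ and $D=\bar P_R-\bar P_S$. By (8), each $|Dg|$ is a $k^{-1/2}$-Lipschitz function of $g$. Gaussian concentration and a union bound give $\mathbb E\eta^2\le C\ell/k$.

Let $(Y,Y')$ be either $(L,Z)$ or $(Z,L)$, with corresponding vectors $v_R$ and $v_R'$. Set

$$
\epsilon=\ell/\sqrt k,\qquad\delta=\kappa/\sqrt\ell,\qquad\Delta_{RS}=\langle v_R,v_S\rangle-(1+\epsilon)\langle v_R',v_S'\rangle .
$$

Polarization and the inequality $(z+\eta)^2\le(1+\epsilon)z^2+(1+1/\epsilon)\eta^2$ give, respectively,

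$$
|\Delta_{RS}|\le C(\epsilon+\eta+\eta^2),\qquad \Delta_{RR}+\Delta_{SS}-2\Delta_{RS}\le2\eta^2/\epsilon. \tag{10}
$$

We now use a smooth maximum, as in Chatterjee (2005). Put $\theta=\ell/\delta$ and

$$
h(x)=\varphi\Big(\theta^{-1}\log\sum_Re^{\theta(x_R-y_R)}\Big).
$$

Here $\varphi$ is smooth and nonincreasing, equals $1$ on $(-\infty,\delta]$, vanishes on $[2\delta,\infty)$, and satisfies $|\varphi'|\le C/\delta$ and $|\varphi''|\le C/\delta^2$. Then $\mathbf 1\{x\le y\}\le h(x)\le\mathbf 1\{x\le y+2\delta\}$. With probability weights $w_R\propto e^{\theta(x_R-y_R)}$,

$$
\sum_{R,S}\Delta_{RS}\,\partial_R\partial_Sh=\varphi''\sum_{R,S}w_Rw_S\Delta_{RS}+\frac\theta2\,\varphi'\sum_{R,S}w_Rw_S(\Delta_{RR}+\Delta_{SS}-2\Delta_{RS}).
$$

Along the path $Y_t=\sqrt t\,Y+\sqrt{(1-t)(1+\epsilon)}\,Y'$, the derivative of $\mathbb Eh(Y_t)$ is the expectation of this expression. Since $\varphi'\le0$, (10) bounds the derivative below by

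$$
-C\delta^{-2}\,\mathbb E\big(\epsilon+\eta+\eta^2+\ell\eta^2/\epsilon\big)\ \ge\ -C\epsilon/\delta^2=-C\kappa .
$$

Also, $\mathbb E\max_R|Y_R'|\le C\sqrt\ell$, by (7) or the Gaussian tail bound. By Markov's inequality, multiplying $Y'$ by $\sqrt{1+\epsilon}$ moves some coordinate by more than $\delta$ with probability at most $C\epsilon\sqrt\ell/\delta=C\kappa^2$. Together these estimates give

$$
\mathbb P(Y\le y+2\delta)\ge\mathbb P(Y'\le y-\delta)-C\kappa\qquad\text{for all }y .
$$

Nazarov's inequality (see Chernozhukov et al., 2017) states that $\mathbb P(Z\le y+r)-\mathbb P(Z\le y)\le Cr\sqrt\ell$ for all $y$ and $r>0$. Using it with $r=3\delta$, for both orders of $(Y,Y')$, proves (9).

**Part (b).** By Proposition 9, fix $\rho<1$ such that $m_1=\mathbb E_{\Sigma_\rho}\max_RQ_R$ exceeds $m_0=\mathbb E_I\max_RQ_R$ for the three pairs. Put $\delta=(m_1-m_0)/4$.

A *unit* consists of $N$ disjoint triples and a core of $\nu=k-2N$ further coordinates. Each of its $3^N$ regions consists of the core and one pair from every triple. Take $n=\lceil e^{\gamma N}\rceil$ disjoint units, with $\gamma>0$ chosen below. Then $M=n3^N$ and $p=n(k+N)$. Let $\Sigma$ be block diagonal, equal to $\Sigma_\rho$ on each triple and to the identity on the cores.

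Under either $I$ or $\Sigma$,

$$
\max_RQ_R=\max_{j\le n}(U_j+U_j'),
$$

where the $U_j$ are independent $\chi^2_\nu$ variables. Each $U_j'$ is a sum of $N$ independent nonnegative terms, each dominated by a $\chi_3^2$ variable. The terms have mean $m=m_0$ under $I$ and $m=m_1$ under $\Sigma$. Bernstein's inequality provides a constant $\gamma>0$ such that, in both cases,

$$
\mathbb P(|U_j'-mN|>\delta N)\le2e^{-2\gamma N}.
$$

So all the $U_j'$ lie within $\delta N$ of $mN$ with probability tending to one.

It remains to locate $\max_jU_j$. The function $\mathcal H(x)=-\log\mathbb P(U_1>x)$ is convex, because the $\chi^2_\nu$ density is log-concave for $\nu\ge2$. Also $\mathcal H(\nu)\to\log2$. Define $x_0$ and $x_1$ by $\mathcal H(x_0)=\frac12\log n$ and $\mathcal H(x_1)=\log n$. For large $N$, (7) gives $\nu<x_0\le\nu+C\sqrt{kN}$. By convexity, $\mathcal H'\ge C^{-1}\sqrt{N/k}$ on $[x_0,\infty)$.

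The variables $\mathcal H(U_j)$ are independent standard exponentials, so their maximum is $\log n+O_P(1)$. Hence

$$
\max_jU_j=x_1+O_P\big(\sqrt{k/N}\big)=x_1+o_P(N).
$$

With probability tending to one, $\max_RQ_R$ is therefore below $x_1+(m_0+m_1)N/2$ under $I$, and above it under $\Sigma$. All regions have the same size, so $T^*$ is an increasing function of $\max_RQ_R$. The claim follows. ∎

### A.6 Proof of Corollary 12

We have $T^*\ge L_{[p]}$, and $L_{[p]}$ converges in law to $N(0,2)$. Since $\alpha<1/2$, the quantile $q_\alpha$ is eventually bounded below by a positive constant.

By Theorem 11(a), the regions with $|R|>\sqrt p$ cause a rejection with probability at most $\alpha+o(1)$, uniformly in $\Sigma$.

Put $\ell=\log p$. Divide the remaining regions into $O(\ell)$ classes $A/2<|R|\le A$, where $A=2^{-j}\sqrt p\ge1$. For each class, take a smallest $\ell^{-2}$-net, and set

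$$
x_A=\log(p/A)+\log C_0+(2s+2)\log\ell .
$$

By (2), (7) and (8), with probability $1-O(1/\ell)$ every element $S$ of every net satisfies

$$
L_S\le2\sqrt{x_A}+2x_A/\sqrt k=2\sqrt{\log(p/A)}+o(1).
$$

Here we used $\ell/2\le\log(p/A)\le\ell$ and $k=\min_R|R|\gg\ell^2$.

For a region $R$ and its nearest net element $S$, (7) and (8) give

$$
L_R-L_S\le2\sqrt{6/\ell}+6\ell/\sqrt k=o(1)
$$

except with probability $p^{-3}$. A union bound covers all regions. Since $|R|\le A$, all corrected statistics of small regions are at most $o(1)$ with probability tending to one, uniformly in $\Sigma$. They then lie below $q_\alpha$.

Thus $\limsup_p\sup_\Sigma\mathbb P_\Sigma(T^*>q_\alpha)\le\alpha$. The value $\alpha$ is attained at $\Sigma=I$. ∎
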